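\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{conj}{Conjecture}
\newtheorem*{introA}{Theorem \ref{thm:gamma}}
\newtheorem*{introB}{Theorem \ref{thm:root}}
\newtheorem*{introC}{Theorem \ref{thm:tube}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1.}}

\begin{document}
\title{Edge-connectivity of fiber graphs\\ of Graver bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fiber graph of a Gr\"obner basis can have a bridge, however large its minimum degree $\delta$ is. Hemmecke and Windisch conjectured that with the Graver basis the edge-connectivity always equals $\delta$. We prove this for every fiber of every unimodular matrix, and for every binary fiber of an arbitrary matrix. For arbitrary matrices and fibers we prove that the edge-connectivity is larger than $\sqrt{\delta/8}$, and at least $\delta/\gamma$ if the entries of the moves are at most $\gamma$ in absolute value. We also show that a cut with $k$ edges and at least $120k^5$ vertices on each side exists only if the fiber is a union of at most $k$ parallel lines, and that then $k\geq\delta$. The conjecture in full generality remains open.
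\end{abstract}

\section{Introduction}

The graphs in this paper have as vertices the non-negative integer solutions of a system $Ax=b$, possibly with upper bounds on the entries. We assume that there are finitely many solutions, and at least two. Two solutions $x$ and $y$ are adjacent if no third solution lies between them in every coordinate. This is the \emph{fiber graph of the Graver basis} of $A$. For example, take the $n\times n$ contingency tables with all row and column sums equal to $r\geq1$. Two tables are adjacent if they differ by alternately adding and subtracting one along a cycle of cells. By K\H{o}nig's theorem the support of every table contains that of a permutation matrix, so the diagonal table has the smallest degree, namely $\sum_{j=2}^n\binom nj(j-1)!$. Our first theorem shows that one cannot disconnect this graph by deleting fewer edges than that.

Write $\delta$ for the \emph{minimum degree} of a graph, and $\lambda$ for its \emph{edge-connectivity}, the least number of edges whose deletion disconnects it. Always $\lambda\leq\delta$. Exact tests for log-linear models are carried out by random walks on fiber graphs \cite{ds}, and a cut with fewer than $\delta$ edges is a bottleneck that cannot be seen from the numbers of available moves.

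Let $\gamma$ be the largest absolute value of an entry of $x-y$, over all edges $xy$. Our main results are the following three theorems. Each holds for the Graver basis of every integer matrix, and for every fiber as above.

\begin{introA}
We have $\lambda\geq\min\{\delta,(\delta+1)/\gamma\}$. In particular, $\lambda=\delta$ if the matrix is unimodular or the fiber consists of $0/1$-vectors.
\end{introA}

\begin{introB}
We have $\lambda>\sqrt{\delta/8}$.
\end{introB}

\begin{introC}
Suppose that a cut has $k$ edges and at least $120k^5$ vertices on each side. Then there is a move $g$ such that every line of the fiber in direction $g$ meets both sides. In particular, there are at most $k$ such lines. Moreover, $k\geq\delta$.
\end{introC}

The question goes back to Engstr\"om, who conjectured that large fiber graphs of reduced Gr\"obner bases have vertex-connectivity $\delta$. Potka \cite{potka} confirmed this for the tables above with $r>2$ and the moves supported on $2\times2$ subtables. Hemmecke and Windisch \cite{hw} disproved the general statement, starting from a family of matrices $A_k$ with Gr\"obner fiber graphs of edge-connectivity one and minimum degree $k$. Their main theorem says that $\lambda=\delta$ for the Graver fiber graphs of the matrices $A_k$. They proposed the following replacement for Engstr\"om's conjecture.

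\begin{conj}[Hemmecke and Windisch, \cite{hw}]
Every fiber graph of a Graver basis has $\lambda=\delta$.
\end{conj}

The Graver basis of $A_k$ has entries $0$ and $\pm1$ \cite[Theorem 2]{hw}, so Theorem \ref{thm:gamma} contains their main theorem. It also settles the conjecture for two-way tables with arbitrary margins, cell bounds and structural zeros, and for integer flows in networks. Theorem \ref{thm:root} is, to our knowledge, the first lower bound on $\lambda$ that holds for all Graver fiber graphs and tends to infinity with $\delta$. We do not prove the whole conjecture. What is left is the case where $\gamma\geq2$ and the smaller side of the cut has between $\delta$ and $120\delta^5$ vertices. The appendix shows that the equality $\lambda=\delta$ has no general counterpart for vertex-connectivity.

The proofs treat separately the cuts that cross only short lines and those that cross a long one. For short lines we use a variance inequality, Lemma \ref{lem:variance}, which for a product of paths is the Efron--Stein inequality \cite{es}. Its proof groups pairs of points by their sum. That method of induction comes from the work of Csikv\'ari and Imolay on orientations \cite[Section 5]{ci}, and Leake and Mohammadi Yekta \cite{lm} used it to count lattice points in unimodular polytopes. For $0/1$-vectors the inequality implies edge expansion at least one, a property studied for several classes of polytopes by Kaibel \cite{kaibel}. Its right-hand side is the energy of the heat-bath walk of \cite{ds,sw}. For long lines we translate paths, as Potka does, and combine this with a count over the sums.

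\subsection{Background from algebraic statistics}

Fix a lattice $\cL\subseteq\Z^n$, for instance $\ker_\Z(A)$. By a \emph{fiber} we mean a non-empty set
\[
F=\{x\in a+\cL : p\leq x\leq q\},\qquad a,p,q\in\Z^n .
\]
Every non-empty finite set $\{x\in\mathbb N^n:Ax=b\}$ has this form, and cell bounds are included.

Write $v\sqsubseteq w$ if $v_iw_i\geq0$ and $|v_i|\leq|w_i|$ for all $i$. The \emph{Graver basis} of $\cL$ is the set of $\sqsubseteq$-minimal elements of $\cL\setminus\{0\}$. We call its elements \emph{moves}. The graph $G(F)$ has vertex set $F$, and $x,y$ are adjacent if $y-x$ is a move. A move $h$ is \emph{available} at $x$ if $x+h\in F$. Since $F$ is cut out by bounds on the coordinates,
\begin{equation}\label{eq:between}
x,y\in F,\quad w\in\cL,\quad w\sqsubseteq y-x\quad\Longrightarrow\quad x+w,\ y-w\in F .
\end{equation}
Every $w\in\cL$ has a \emph{conformal decomposition} $w=h_1+\dots+h_m$ into moves, meaning that every subsum is $\sqsubseteq w$. One obtains it by repeatedly subtracting a move that is $\sqsubseteq$ the remainder. By \eqref{eq:between}, a conformal decomposition of $y-x$ gives a path from $x$ to $y$. Hence $G(F)$ is connected.

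A matrix with $d$ linearly independent rows is \emph{unimodular} if all its non-zero $d\times d$ minors have the same absolute value. Its moves then have entries $0$ and $\pm1$ \cite[Chapter 8]{sturmfels}. Totally unimodular matrices are unimodular once redundant rows are deleted.

For a matrix of Lawrence type, every reduced Gr\"obner basis equals the Graver basis up to signs \cite[Theorem 7.1]{sturmfels}. For these matrices our results apply to the Gr\"obner fiber graphs in Engstr\"om's conjecture. For example, the $2\times m\times n$ tables with fixed two-way margins are the fibers of a unimodular matrix of Lawrence type, so all their Gr\"obner fiber graphs have $\lambda=\delta$.

\subsection{Notation for cuts and lines}

A \emph{cut} is a partition of $F$ into non-empty \emph{sides} $S$ and $T$. The edges between the sides are the \emph{cut edges}, and $k$ denotes their number. Thus $k\geq1$, and $\lambda$ is the least value of $k$. For $X\subseteq F$, let $k(X)$ be the number of cut edges with both ends in $X$.

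For a move $g$, a \emph{$g$-line} is a set $F\cap(x+\Z g)$ with $x\in F$. It consists of consecutive points $y,y+g,\dots,y+mg$, where $m\geq0$. We call $y$ its \emph{bottom} and $y+mg$ its \emph{top}. When summing over all lines, we take one move from each pair $\pm g$. A \emph{cut line} is a line that meets both sides. The only moves in $\Z g$ are $\pm g$, so each edge lies in exactly one line. In particular, there are at most $k$ cut lines.

For $s\in F+F$, put
\[
F_s=F\cap(s-F).
\]
This is again a fiber of $\cL$. It is invariant under $x\mapsto s-x$, and $G(F_s)$ is an induced subgraph of $G(F)$. The points of $F_s$ correspond to the pairs $(x,y)\in F\times F$ with $x+y=s$. There is at most one $s$ with $F_s=F$, since $s/2$ must then be the centroid of $F$. The $g$-lines of $F_s$ are the non-empty sets $\ell\cap(s-\ell')$, where $\ell$ and $\ell'$ are $g$-lines of $F$.

\section{The Graver fiber graphs}

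We begin with two simple relations between cuts and degrees. The first is standard, and the second uses the detours of \cite{potka}.

\begin{lem}\label{lem:degree}
Consider a cut with $k$ edges.
\begin{enumerate}
\item[\textup{(a)}] If $k<\delta$, then each side has at least $\delta+1$ vertices.
\item[\textup{(b)}] Let $uv$ be a cut edge with $v=u+g$. At most $k-1$ moves other than $\pm g$ are available at both $u$ and $v$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Part (a).} A side with $m\leq\delta$ vertices sends at least $m(\delta-m+1)\geq\delta$ edges to the other side.

\emph{Part (b).} Each such move $h$ gives a path $u,\,u+h,\,v+h,\,v$. Its first edge contains $u$ but not $v$, its last edge contains $v$ but not $u$, and only its middle edge has direction $g$. Each of the three edges determines $h$. So these paths and the edge $uv$ are pairwise edge-disjoint, and each contains a cut edge.
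\end{proof}

For a function $f$ on a non-empty finite set $X$, let
\[
V(X,f)=\min_{c\in\mathbb R}\sum_{x\in X}(f(x)-c)^2 .
\]
The minimum is attained at the mean of $f$ on $X$.

\begin{lem}\label{lem:variance}
For every fiber $F$ and every $f\colon F\to\mathbb R$ we have $V(F,f)\leq\sum_\ell V(\ell,f)$, where the sum is over all lines of $F$. Consequently, every cut satisfies
\begin{equation}\label{eq:cutlines}
\frac{\min\{|S|,|T|\}}{2}\leq\sum_{\text{cut lines }\ell}\frac{|S\cap\ell|\,|T\cap\ell|}{|\ell|}.
\end{equation}
\end{lem}

\begin{proof}
Put $D(F,f)=\sum_\ell V(\ell,f)-V(F,f)$. We prove $D(F,f)\geq0$ by induction on $|F|$. The case $|F|=1$ is trivial, and a fiber with two points is a line. Let $|F|\geq3$.

Define $f_s(x)=f(x)-f(s-x)$ on $F_s$. This function has mean zero, so
\[
\sum_s V(F_s,f_s)=\sum_{x,y\in F}(f(x)-f(y))^2=2|F|\,V(F,f).
\]
Let $\ell$ and $\ell'$ be $g$-lines of $F$, and let $c$ be the mean of $f$ on $\ell$ minus its mean on $\ell'$. Then
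\begin{align*}
\sum_{s\in\ell+\ell'}V(\ell\cap(s-\ell'),f_s)&\leq\sum_{x\in\ell,\ y\in\ell'}(f(x)-f(y)-c)^2\\
&=|\ell'|\,V(\ell,f)+|\ell|\,V(\ell',f).
\end{align*}
Sum over all ordered pairs of $g$-lines, and then over the directions. Since the $g$-lines partition $F$, the right-hand sides add up to $2|F|\sum_\ell V(\ell,f)$. Therefore
\[
2|F|\,D(F,f)\geq\sum_s D(F_s,f_s).
\]
The terms with $F_s\neq F$ are non-negative by induction. So we are done unless $F_t=F$ for some $t$. In that case $t$ is unique, and
\begin{equation}\label{eq:close}
2|F|\,D(F,f)\geq D(F,f_t)\qquad\text{for every }f.
\end{equation}
Apply \eqref{eq:close} to $f_t$ in place of $f$. As $(f_t)_t=2f_t$, we get $2|F|\,D(F,f_t)\geq4D(F,f_t)$. Since $|F|\geq3$, this gives $D(F,f_t)\geq0$. Now \eqref{eq:close} gives $D(F,f)\geq0$.

For \eqref{eq:cutlines}, let $f$ be the indicator function of $S$. Then $V(X,f)=|S\cap X||T\cap X|/|X|$, and $|S||T|/|F|\geq\min\{|S|,|T|\}/2$.
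\end{proof}

Only the cut lines occur in \eqref{eq:cutlines}. This is what makes the first theorem possible: a fiber may contain very long lines, but a cut with fewer than $\delta$ edges cannot cross a line that is long compared with the moves. In the three theorems, $F$ is any fiber with at least two points, and $\lambda$, $\delta$ and $\gamma$ refer to $G(F)$.

\begin{thm}\label{thm:gamma}
We have $\lambda\geq\min\{\delta,(\delta+1)/\gamma\}$. In particular, $\lambda=\delta$ if the matrix is unimodular or the fiber consists of $0/1$-vectors.
\end{thm}

\begin{proof}
Consider a cut with $k<\delta$ edges. We have to show that $k\gamma\geq\delta+1$.

\step{Long lines}
Let $uv$ be a cut edge, with its ends named in either order, and put $g=v-u$. We claim that $v+\gamma g\notin F$. Suppose otherwise. Let $z$ be the bottom of the $g$-line through $u$, and let $h$ be a move available at $z$. In a coordinate $i$ with $g_i>0$ we have
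\[
p_i\leq z_i+h_i\leq u_i+h_i\leq v_i+h_i\leq v_i+\gamma g_i\leq q_i .
\]
If $g_i<0$, the inequalities are reversed, with $p_i$ and $q_i$ exchanged. If $g_i=0$, then $u_i+h_i=v_i+h_i=z_i+h_i$. Thus $h$ is available at both $u$ and $v$. The move $-g$ is not available at $z$, so at least $\delta-1$ of these moves $h$ differ from $\pm g$. Lemma \ref{lem:degree}(b) gives $k\geq\delta$, a contradiction.

\step{Short lines}
Applying the claim to both ends of a cut edge, we see that every cut line has at most $2\gamma$ points. Each term in \eqref{eq:cutlines} is then at most $|\ell|/4\leq\gamma/2$, and there are at most $k$ terms. Together with Lemma \ref{lem:degree}(a), this gives
\[
\delta+1\leq\min\{|S|,|T|\}\leq k\gamma .
\]
In the two special cases $\gamma=1$, and hence $\lambda=\delta$.
\end{proof}

To obtain bounds that do not depend on $\gamma$, we need two more auxiliary results. Fix a move $g$. Call $w\in\cL$ \emph{reduced} if neither $g\sqsubseteq w$ nor $-g\sqsubseteq w$.

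\begin{lem}\label{lem:ladder}
Let $P$ be a $g$-line of a fiber $F$, and let $w\in\cL$.
\begin{enumerate}
\item[\textup{(a)}] If $P+w\subseteq F$, then $w$ is reduced.
\item[\textup{(b)}] If $w$ is reduced, then $G(F)$ contains pairwise vertex-disjoint paths from $x$ to $x+w$, one for each $x\in P$ with $x+w\in F$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Part (a).} If $g\sqsubseteq w$, then $P+g\subseteq F$ by \eqref{eq:between}. This fails at the top of $P$. The argument for $-g$ uses the bottom.

\emph{Part (b).} Let $0=w_0,w_1,\dots,w_m=w$ be the partial sums of a conformal decomposition of $w$. The points $x+w_0,\dots,x+w_m$ form a path in $G(F)$. Suppose that $x+w_i=x'+w_j$ with $x,x'\in P$ and $i\leq j$. Then $w_j-w_i=x-x'$ is a multiple of $g$, and it is $\sqsubseteq w$. Since $w$ is reduced, $x=x'$.
\end{proof}

\begin{lem}\label{lem:uncut}
Consider a cut with $k$ edges. Let $S_0$ be the union of the $g$-lines contained in $S$, and define $T_0$ in the same way. Every $g$-line $\ell$ satisfies
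\[
|T\cap\ell|\,|S_0|\leq k|F|\qquad\text{and}\qquad|S\cap\ell|\,|T_0|\leq k|F| .
\]
\end{lem}

\begin{proof}
By symmetry it suffices to prove the first inequality. Let $\ell'\subseteq S$ be a $g$-line and let $s\in\ell+\ell'$. The set $P=\ell\cap(s-\ell')$ is a $g$-line of $F_s$. Its mirror image $s-P$ is a translate of $P$, and it lies in $F_s\cap S$. Lemma \ref{lem:ladder}, applied in $F_s$, joins the points of $T\cap P$ to $S$ by disjoint paths inside $F_s$. Hence $k(F_s)\geq|T\cap P|$, and so
\[
\sum_{s\in\ell+\ell'}k(F_s)\geq|T\cap\ell|\,|\ell'| .
\]
For different lines $\ell'$, the sets $\ell+\ell'$ lie in different cosets of $\Z g$. Summing over $\ell'$ therefore gives $\sum_s k(F_s)\geq|T\cap\ell|\,|S_0|$. On the other hand, a point $u\in F$ lies in $F_s$ only if $s\in u+F$. So each cut edge is counted at most $|F|$ times in the sum.
\end{proof}

\begin{thm}\label{thm:root}
We have $\lambda>\sqrt{\delta/8}$.
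\end{thm}

\begin{proof}
Consider a cut with $k$ edges and $|S|\leq|T|$. We show that $\delta<8k^2$. We may assume $k<\delta$, so that $\delta<|S|$ by Lemma \ref{lem:degree}(a). Thus we may also assume $|S|>8k^2$.

\step{Finding a direction}
Each term in \eqref{eq:cutlines} is at most $|S\cap\ell|$. Hence some cut line $\ell$ has $|S\cap\ell|>4k$. Choose a cut edge $uv$ in $\ell$ with $u\in S$, and put $g=v-u$. Lemma \ref{lem:uncut} gives $|T_0|<|F|/4$. Since $|T|\geq|F|/2$, more than $|F|/4$ points of $T$ lie on cut lines of direction $g$. One of these lines, say $\ell'$, has $|T\cap\ell'|>|F|/(4k)$. Applying Lemma \ref{lem:uncut} to $\ell'$, we get $|S_0|<4k^2$.

\step{Counting neighbors}
By Lemma \ref{lem:degree}(b), at most $k+1$ neighbors $x$ of $u$ satisfy $x+g\in F$. Every other neighbor is the top of its $g$-line. Among those, at most $k$ lie in $T$, because they give cut edges at $u$. At most $k$ are tops of cut lines. The remaining ones lie in $S_0$. Thus
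\[
\delta\leq(k+1)+k+k+(4k^2-1)<8k^2 .\qedhere
\]
\end{proof}

The product of a complete graph on $k$ vertices with a long path is a Graver fiber graph. It has a cut with $k$ edges and two large sides. The next theorem says that every sufficiently severe bottleneck arises in a similar way, from a bundle of parallel lines.

\begin{thm}\label{thm:tube}
Suppose that a cut has $k$ edges and at least $120k^5$ vertices on each side. Then there is a move $g$ such that every line of the fiber in direction $g$ meets both sides. In particular, there are at most $k$ such lines. Moreover, $k\geq\delta$.
\end{thm}

\begin{proof}
Put $R=60k^4$. Since $\sum_\ell k(\ell)=k$, inequality \eqref{eq:cutlines} gives a cut line $\ell$ with
\[
\min\{|S\cap\ell|,|T\cap\ell|\}\geq R\,k(\ell).
\]
Each of $S\cap\ell$ and $T\cap\ell$ is a union of at most $k(\ell)$ intervals of $\ell$. So $\ell$ has $R$ consecutive points in $S$ and $R$ consecutive points in $T$. Call these the \emph{$S$-run} and the \emph{$T$-run}. Let $g$ be the direction of $\ell$. In the rest of the proof, a line means a $g$-line. We use Lemma \ref{lem:ladder}(b) in the following form: if $w$ is reduced, then at most $k$ points $x$ of a given line have $x+w$ in $F$ and on the other side of the cut.

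\step{The lengths of the lines}
Call a line \emph{long} if it has at least $R$ points, and \emph{short} otherwise. A short line can be translated into the $S$-run and also into the $T$-run. By Lemma \ref{lem:ladder} it has at most $k$ points on each side, so it has at most $2k$ points in all.

Let $P$ be a long line. If $|P|\leq|\ell|$, then some translate of $P$ lies in $\ell$ and covers the $S$-run. Otherwise some translate of $\ell$ lies in $P$. In both cases $P$ has $R$ consecutive points of which all but at most $k$ are in $S$. The same holds with $T$ in place of $S$. In particular, every long line is a cut line, so there are at most $k$ long lines.

\step{The long lines are aligned}
Let $P$ and $Q$ be long lines with $|P|\leq|Q|$, and choose $w$ with $P+w\subseteq Q$. Then $w$ is reduced. Put $d=4k+1$, and suppose that $w+dg$ is reduced too. If $x$ and $x+dg$ both lie in $P$, we can compare each of them with the point $x+dg+w$ of $Q$. It follows that at most $2k$ such pairs $x,\,x+dg$ are separated by the cut.

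Now divide $P$ into its $d$ residue classes modulo $dg$. By the previous step, at most $k$ classes miss $S$ and at most $k$ classes miss $T$. At least $2k+1$ classes remain, and each contains a separated pair $x,\,x+dg$. This contradiction shows that $w+dg$ is not reduced. In the same way, $w-dg$ is not reduced.

The reduced vectors in $w+\Z g$ are consecutive, because $g\sqsubseteq v$ implies $g\sqsubseteq v+g$, and likewise for $-g$. Hence any two of them differ by $jg$ with $|j|\leq8k$. By \eqref{eq:between}, the vector joining the bottoms of two lines is reduced, and so is the vector joining their tops. Define the \emph{height} $\eta(x)$ of $x\in F$ by requiring that $x-\eta(x)g$ be the bottom of its line. We conclude that the sizes of two long lines differ by at most $8k$, and that
\begin{equation}\label{eq:height}
|\eta(x)-\eta(y)|\leq8k\quad\text{if $x,y$ lie on long lines and $y-x$ is reduced.}
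\end{equation}

\step{There are no short lines}
Suppose that $x$ lies on a short line. By symmetry, let $x\in S$. Let $H$ be the set of moves $v-u$, where $uv$ is a cut edge with $u\in S$. Then $|H|\leq k$. Call a point $z$ of a long line \emph{special} if it is the end in $S$ of a cut edge, or if $z-h$ lies on a short line for some $h\in H$. For a fixed long line and a fixed $h$, the points $z-h$ that belong to $F$ lie on a single line. So the number of special points is at most $k+k\cdot k\cdot2k\leq3k^3$.

Take any point $y$ of the $T$-run. Among the points $u\in S$ with $y-u\sqsubseteq y-x$, choose one that minimizes $\|y-u\|_1$. If $h$ is a move with $h\sqsubseteq y-u$, then $u+h\in T$ by minimality, so $h\in H$. A conformal decomposition of $y-u$ therefore gives a path from $y$ to $u$ whose steps lie in $-H$. If this path meets a short line, the point just before the first such meeting is special. Otherwise $u$ is special. In both cases we have a special point $z$ with $y-z\sqsubseteq y-x$.

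Write $y-z=w+mg$ with $w$ reduced and $mg\sqsubseteq y-z$. By \eqref{eq:between}, both $x+mg$ and $z+mg$ lie in $F$. The line through $x$ is short, so $|m|<2k$. Applying \eqref{eq:height} to $z+mg$ and $y$, we get $|\eta(y)-\eta(z)|<10k$. The $R$ points of the $T$-run have distinct heights, and hence
\[
R\leq3k^3(20k-1)<60k^4 .
\]
This is a contradiction. So every line is long, and in particular is a cut line.

\step{A vertex of small degree}
Choose a cut edge $uv$ of $\ell$ between the two runs, with $v=u+g$. Then $\eta(v)\leq|\ell|-R$. Let $z$ be the bottom of $\ell$, and let $h\neq\pm g$ be a move available at $z$. Such a move is reduced, so $\eta(z+h)\leq8k$ by \eqref{eq:height}. The line through $z+h$ has at least $|\ell|-8k$ points. Since $R>16k$, this line contains $u+h$ and $v+h$. Thus $h$ is available at both $u$ and $v$. The move $-g$ is not available at $z$, so Lemma \ref{lem:degree}(b) shows that $z$ has degree at most $k$.
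\end{proof}

We end with an exact bound that needs no assumption on the moves or on the sizes of the sides. Call $x\in F$ \emph{extreme} if there is no move $g$ with $x+g\in F$ and $x-g\in F$. Every vertex of the convex hull of $F$ is extreme.

\begin{prop}\label{prop:extreme}
If each side of a cut contains at least $j$ extreme points, then the cut has at least $j$ edges. In particular, $\lambda=\delta$ for every fiber whose points are in convex position.
\end{prop}

\begin{proof}
Call $\varphi\colon F\to\{-1,0,1\}$ \emph{admissible} if it has sum zero and vanishes outside the extreme points. We show by induction on $|F|$ that
\[
\sum_{x\in S}\varphi(x)\leq k
\]
for every admissible $\varphi$ and every $S\subseteq F$, where $k$ counts the edges leaving $S$. The first assertion follows by giving the value $1$ to $j$ extreme points in $S$ and the value $-1$ to $j$ extreme points in $T$. The second then follows from Lemma \ref{lem:degree}(a).

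The claim is clear for $|F|\leq2$. Let $|F|\geq3$, fix $S$, and choose an admissible $\varphi$ that maximizes the sum. Suppose that the maximum is $k+M$ with $M>0$. Let $m$ be the number of points where $\varphi=1$. For $x\in F_s$, put $\varphi_s(x)=\operatorname{sign}(\varphi(x)-\varphi(s-x))$. If $x$ or $s-x$ is extreme in $F$, then both are extreme in $F_s$. So $\varphi_s$ is admissible on $F_s$. For every $x\in F$ we have
\[
\sum_{y\in F}\operatorname{sign}(\varphi(x)-\varphi(y))=(|F|-m)\varphi(x).
\]
Use induction for the fibers $F_s\neq F$, and the maximality of $\varphi$ if some $F_s$ equals $F$. This gives
\[
(|F|-m)(k+M)=\sum_s\sum_{x\in S\cap F_s}\varphi_s(x)\leq M+\sum_s k(F_s).
\]
An edge $\{u,u+g\}$ lies in $F_s$ exactly when $s-u$ and $s-u-g$ are in $F$. The number of such $s$ is $|F|$ minus the number of $g$-lines. There are at least $2m$ extreme points and at most two on each line, so there are at least $m$ lines of direction $g$. Hence $\sum_s k(F_s)\leq k(|F|-m)$, and we obtain $|F|-m\leq1$. Since $|F|\geq2m$, this contradicts $|F|\geq3$.
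\end{proof}

\section*{Appendix}

The following example shows why the conjecture for Graver bases concerns edges rather than vertices. Let $m,N\geq2$, let $e_1,\dots,e_m$ be the unit vectors of $\Z^m$, and let $\mathbf 1$ be their sum. Take the lattice
\[
\cL=\Big\{(c,\,t,\,c+2t\mathbf 1) : c\in\Z^m,\ \sum_i c_i=0,\ t\in\Z\Big\},
\]
which is the kernel of an integer matrix, and its fiber
\[
F=\{(e_i,\,t,\,e_i+2t\mathbf 1) : 1\leq i\leq m,\ 0\leq t\leq N\}.
\]
Label the points by the pairs $(i,t)$, and put $g=(0,1,2\cdot\mathbf 1)$. Two points with the same $i$ are adjacent exactly when they differ by $\pm g$. For $i\neq i'$, the difference of $(i,t)$ and $(i',t')$ fails to be a move exactly when $g$ or $-g$ is $\sqsubseteq$ it, that is, when $|t-t'|\geq2$. So two distinct points are adjacent if and only if $|t-t'|\leq1$. The minimum degree is $2m-1$, while deleting the $m$ points with $t=1$ disconnects the graph.

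\begin{thebibliography}{9}

\bibitem{ci}
P.~Csikv\'ari and A.~Imolay.
Covers, orientations and factors.
arXiv:1905.06678.

\bibitem{ds}
P.~Diaconis and B.~Sturmfels.
Algebraic algorithms for sampling from conditional distributions.
\emph{Ann. Statist.} 26 (1998), 363--397.

\bibitem{es}
B.~Efron and C.~Stein.
The jackknife estimate of variance.
\emph{Ann. Statist.} 9 (1981), 586--596.

\bibitem{hw}
R.~Hemmecke and T.~Windisch.
On the connectivity of fiber graphs.
\emph{J. Algebr. Stat.} 6 (2015). arXiv:1405.0812.

\bibitem{kaibel}
V.~Kaibel.
On the expansion of graphs of 0/1-polytopes.
In \emph{The Sharpest Cut}, SIAM, 2004, 199--216.

\bibitem{lm}
J.~Leake and M.~Mohammadi Yekta.
Log-concavity and approximate counting for totally unimodular polytopes.
arXiv:2609.39917.

\bibitem{potka}
S.~Potka.
Higher connectivity of fiber graphs of Gr\"obner bases.
\emph{J. Algebr. Stat.} 4 (2013), 93--107. arXiv:1209.1533.

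\bibitem{sw}
C.~Stanley and T.~Windisch.
Heat-bath random walks with Markov bases.
arXiv:1605.08386.

\bibitem{sturmfels}
B.~Sturmfels.
\emph{Gr\"obner Bases and Convex Polytopes}.
University Lecture Series 8, American Mathematical Society, 1996.

\end{thebibliography}

\end{document}
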